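# Counting AI-Modified Content at Scale: Optimal Error Bounds When Authorship Is Arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the share of AI-generated documents in a corpus can be estimated when authorship follows no probabilistic model. Liang et al. (2024) bounded the error of the maximum likelihood estimate (MLE) under independent authorship, an interior mixing weight and a pointwise separation condition. We remove all three assumptions and show that the same estimator is optimal on every instance, up to a factor of two and one document. The reason is a deterministic fact: rounding the MLE up or down maximizes the exact likelihood of the number of AI documents. An explicit formula gives the optimal error up to universal constants, for all distributions, counts and sample sizes and all small error probabilities. This error can be far below $n^{-1/2}$. We then let every document have its own source in an arbitrary known family. Here we identify the minimax error, with a leading constant that is exact at high confidence, uniformly over families.

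## 1. Introduction

Liang et al. (2024) measure the use of large language models (LLMs) in peer review by fitting a mixture $(1-\alpha)P+\alpha Q$ of a human distribution $P$ and an AI distribution $Q$. Their Theorem I.1 assumes $n$ i.i.d. documents from this mixture, a weight $\alpha^*\in(0,1)$, and densities satisfying

$$
(p(x)-q(x))^2\ge \kappa\max\{p(x),q(x)\}^2\quad\text{for all }x, \tag{1}
$$

with $\kappa>0$. It concludes that, with probability at least $1-\delta$, the MLE obeys

$$
|\hat\alpha-\alpha^*|\le \frac{1}{\kappa\,\alpha^*(1-\alpha^*)}\sqrt{\frac{2\log(2/\delta)}{n}}. \tag{2}
$$

Condition (1) fails once a single possible document is equally likely under $P$ and $Q$, and (2) diverges as AI use becomes rare. Other analyses avoid these two defects (§2), but two larger issues remain. First, authorship is not a sequence of independent coin flips: it clusters by reviewer, topic and deadline, and involves many authors and models. Second, the share of AI text actually present in the corpus differs from $\alpha^*$. If $P$ and $Q$ have disjoint supports, that share is known exactly, while $\alpha^*$ remains uncertain at scale $n^{-1/2}$. Optimality for $\alpha^*$ therefore does not imply optimality for the corpus at hand.

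We treat authorship as an arbitrary unknown sequence and estimate the realized share. This paper makes **three contributions**:

1. We prove that the MLE overshoots or undershoots the true count with probability no larger than the error of the best test between the two counts concerned (§4.1).
2. We compute the exponent of that testing error up to universal constants (§4.2). The resulting bounds imply a strictly stronger form of (2) (§4.3).
3. We determine the minimax error for arbitrary families of sources and graded AI involvement (§4.4).

> **Box 1: Main Findings**
>
> 1. **Rounding:** The floor or ceiling of $n\hat\alpha$ is an exact maximum likelihood count (Theorem 4.1).
> 2. **Instance optimality:** The MLE matches the local lower bound within a factor of two and one document, at error levels differing by a factor of four (Corollary 4.3).
> 3. **Explicit rate:** The testing exponent for counts $r$ apart is of order $r\log(1+r/W)$, for an explicit variance $W$ (Theorem 4.2).
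> 4. **Many sources:** An average of document scores is minimax, up to a factor tending to one as the confidence and the error in documents grow (Theorem 4.5).

## 2. Related Work

**Mixture weights and label shift.** Hill (1963) studied the Fisher information for a mixing weight. Finite-sample bounds for the MLE appear in Jiao et al. (2011), Garg et al. (2020) and Lecestre (2025). They concern the population weight and are of order at least $n^{-1/2}$. Lecestre also allows non-identically distributed observations, at the cost of their average squared Hellinger distance to a common mixture. That cost does not vanish when a fixed fraction of documents comes from each source. Our bounds hold for every fixed authorship sequence.

**Compound estimation and linear functionals.** Fixed unknown labels are the setting of compound decision theory (Hannan & Robbins, 1955). Zhang (2005) developed asymptotic efficiency for sums of i.i.d. latent variables. For i.i.d. observations, Donoho & Liu (1991) and Juditsky & Nemirovski (2009) characterized the risk for linear functionals by a Hellinger modulus.

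The closest work to §4.4 is Polyanskiy & Wu (2019), who treat deterministic parameter sequences and show that averages of scores attain a $\chi^2$-modulus. That modulus belongs to the i.i.d. problem and is at least of order $n^{-1/2}$, even when the deterministic risk is zero. It therefore describes the deterministic problem only up to constant factors and an additive error of order $n^{-1/2}$. For bounded functionals and unconstrained sequences, we use a different modulus, reduce the additive error to order $1/n$, and find the leading constant.

**Permutation mixtures.** The law of a shuffled corpus with a fixed count is a permutation mixture. Han & Niles-Weed (2024) give upper bounds on divergences involving such laws. Chen & Wang (2019) find testing exponents for fixed distributions as $n\to\infty$. Shvets (2026) obtains Gaussian asymptotics for full-support channels, governed by a fixed-composition Fisher constant, which is $1/\mathcal V(\alpha,1-\alpha)$ in our notation. Theorem 4.2 is two-sided and non-asymptotic, and needs no support condition.

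**Symmetric polynomials and modes.** Ming et al. (2026) use the coefficients $A_k$ below to prove a tail bound for the maximized likelihood ratio. We need the location of their maximum. Theorem 4.1(a) is related to Darroch's (1964) theorem on the mode of a Bernoulli sum and to the density ratios studied by Dümbgen & Wellner (2020). Rigollet & Weed (2018) prove a related identity between maximum likelihood and entropic transport. Our proof uses the extremal argument of Hoeffding (1956).

## 3. Method

### 3.1 Notation & Problem Statement

Documents lie in $\mathcal X$ and sources in $\Theta$, both standard Borel spaces. The known laws $P_\theta$ form a Markov kernel and are dominated by a $\sigma$-finite measure $\nu$. A known measurable $h:\Theta\to[0,1]$ records the degree of AI involvement. We write $Pf$ for $\int f\,dP$.

The sequence $\theta_1,\dots,\theta_n$ is fixed and unknown, and the documents $x_i\sim P_{\theta_i}$ are independent. The target is

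$$
\bar\alpha=\frac1n\sum_{i=1}^n h(\theta_i).
$$

By conditioning, our upper bounds also cover random sources with any joint law.

In §§3.2–4.3 there are two sources: $P_0=P$ and $P_1=Q\ne P$, with $h(\theta)=\theta$. Their densities are $p$ and $q$, and we discard points where both vanish. The *count* is $n\bar\alpha$.

### 3.2 MLE Framework

The estimate $\hat\alpha$ maximizes

$$
\mathcal L(\alpha)=\sum_{i=1}^n\log\big((1-\alpha)p(x_i)+\alpha q(x_i)\big)
$$

over $[0,1]$. It is unique unless $\mathcal L$ is constant, in which case we use any fixed value.

A uniformly shuffled corpus with count $k$ has law $\mathbb P_k$, with density

$$
A_k=\binom nk^{-1}\sum_{|S|=k}\ \prod_{i\in S}q(x_i)\prod_{i\notin S}p(x_i).
$$

A symmetric statistic, such as $\hat\alpha$, has the same law under $\mathbb P_k$ as under each authorship sequence with count $k$. Define

$$
\beta(k,l)=\int\min\{A_k,A_l\},\qquad \rho(k,l)=\int\sqrt{A_kA_l}.
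$$

Thus $\beta(k,l)$ is the smallest sum of error probabilities of any test between $\mathbb P_k$ and $\mathbb P_l$. Le Cam's inequalities give $\rho^2/2\le\beta\le\rho$.

### 3.3 The Variance of a Count

For $s,t>0$, let

$$
\mathcal V(s,t)=\inf\big\{s\operatorname{Var}_Qf+t\operatorname{Var}_Pf:\ f\text{ bounded},\ Qf-Pf=1\big\}. \tag{3}
$$

This function is nondecreasing in each argument and homogeneous of degree one. Lemma B.1 evaluates it:

$$
\mathcal V(s,t)=\frac{v}{1-v/s-v/t},\qquad v=\int\frac{st\,pq}{sq+tp}\,d\nu .
$$

For $k<l$, put

$$
\Gamma(k,l)=\Gamma(l,k)=(l-k)\log\Big(1+\frac{l-k}{\mathcal V(l,\,n-k)}\Big).
$$

We set $\Gamma(k,l)=\infty$ when the denominator vanishes, and $\Gamma(k,k)=0$.

## 4. Results

### 4.1 The MLE Competes with Every Test

**Theorem 4.1.** *Let $P\neq Q$ and $n\ge1$.*

*(a) For every corpus,*

$$
A_0\le A_1\le\dots\le A_{\lfloor n\hat\alpha\rfloor}
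\qquad\text{and}\qquad
A_{\lceil n\hat\alpha\rceil}\ge\dots\ge A_{n-1}\ge A_n .
$$

*(b) For all integers $0\le k<l\le n$,*

$$
\mathbb P_k(n\hat\alpha\ge l)+\mathbb P_l(n\hat\alpha\le k)\le\beta(k,l).
$$

The likelihood $\mathcal L$ assumes independent random authorship, so it is misspecified here. Part (a) shows that this costs only a rounding.

### 4.2 The Optimal Error on Each Instance

**Theorem 4.2.** *For all $P\ne Q$ and all integers $0\le k<l\le n$,*

$$
e^{-\Gamma(k,l)}\le\rho(k,l)\le e^{-\Gamma(k,l)/16}.
$$

*Consequently $\tfrac12e^{-2\Gamma(k,l)}\le\beta(k,l)\le e^{-\Gamma(k,l)/16}$.*

For $\delta\in(0,1)$, define the *resolution* at count $k$ by

$$
r_k(\delta)=\max\{|l-k|:\ 0\le l\le n,\ \beta(k,l)>\delta\}.
$$

**Corollary 4.3.** *Fix $P\ne Q$, $0\le k\le n$ and $\delta\in(0,1)$.*

*(a) For every authorship sequence with count $k$, we have $|n\hat\alpha-k|<r_k(\delta)+1$ with probability at least $1-2\delta$.*

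*(b) For every estimator $\tilde\alpha$, there is a sequence with count within $r_k(\delta)$ of $k$ on which $n|\tilde\alpha-\bar\alpha|\ge r_k(\delta)/2$ with probability greater than $\delta/2$.*

*(c) If $\delta\le1/16$ and $s_k=\max\{|l-k|:\Gamma(k,l)\le\frac14\log(1/\delta)\}$, then*

$$
s_k\le r_k(\delta)<64(s_k+1).
$$

The competitor in (b) may be tuned to $k$ and $\delta$. The MLE uses neither.

**Example.** Suppose we record only whether a marker word occurs. Humans never use it, and the LLM omits it with probability $\eta\in[1/n,1/2]$. Then $\mathcal V(s,t)=s\eta/(1-\eta)$. At $k=n/2$ and fixed $\delta\le1/16$, the radius $(r_k(\delta)+1)/n$ is of order $\sqrt{\eta/n}$. It ranges from $n^{-1/2}$ down to $n^{-1}$, whereas (2) stays of order $n^{-1/2}$.

### 4.3 Comparison to the Earlier Sample Size Bound

**Corollary 4.4.** *Let $L=\log(2/\delta)$ and $\tau=\mathrm{TV}(P,Q)$. Each statement below holds with probability at least $1-\delta$.*

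*(a) For every authorship sequence,*

$$
|\hat\alpha-\bar\alpha|\le\frac1\tau\sqrt{\frac{2L}n}+\frac1n .
$$

*(b) For every authorship sequence, under (1),*

$$
|\hat\alpha-\bar\alpha|\le4\sqrt{\frac{1-\sqrt\kappa}{\kappa}}\sqrt{\frac{2L}n}+\frac{16L+1}n .
$$

*(c) For i.i.d. mixture data with any $\alpha^*\in[0,1]$, under (1),*

$$
|\hat\alpha-\alpha^*|\le\frac4{\sqrt\kappa}\sqrt{\frac{2L}n}.
$$

Since $\kappa\le1$ and $\alpha^*(1-\alpha^*)\le1/4$, part (c) implies (2).

### 4.4 Heterogeneous Authors and Models

We return to general $\Theta$. For example, $\Theta$ may list many authors, LLMs and degrees of editing. It may also contain, for each label, every distribution on token sets whose token frequencies lie in given intervals. This second choice needs no independence between tokens.

The minimax radius is

$$
R_n(\delta)=\inf\Big\{r\ge0:\ \text{some }\tilde\alpha\text{ satisfies }\sup_{\theta_1,\dots,\theta_n}\Pr(|\tilde\alpha-\bar\alpha|>r)\le\delta\Big\}.
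$$

For a probability law $T$ on $\Theta\times\mathcal X$ with marginals $T_\Theta$ and $T_{\mathcal X}$, let

$$
T^\circ(d\theta,dx)=T_\Theta(d\theta)P_\theta(dx),\qquad D(T)=\mathrm{KL}(T\,\|\,T^\circ).
$$

The cost $D$ measures how atypical the documents are given their sources. It charges nothing for the choice of sources. Define

$$
\omega(b)=\sup\big\{T'h-Th:\ T_{\mathcal X}=T'_{\mathcal X},\ D(T)\le b,\ D(T')\le b\big\}.
$$

This is the largest disagreement about the share between two explanations of the same text distribution, each of cost at most $b$.

**Theorem 4.5.** *For any family of sources, $n\ge1$ and $\delta\in(0,1)$, put $L=\log(2/\delta)$ and $\Phi=\frac12\omega(L/n)$.*

*(a) $R_n(\delta)\le\Phi$. Every radius $r>\Phi$ is attained by an estimator $\frac1n\sum_i g(x_i)$ with $g$ bounded.*

*(b) If $\Phi>0$, then*

$$
R_n(\delta)\ge\Big(1-18\max\big\{L^{-1/4},(n\Phi)^{-1/3}\big\}\Big)\Phi .
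$$

*(c) If $\delta\le1/10$, then $\Phi\le C\,(R_n(\delta)+1/n)$ for a universal constant $C$.*

Thus $R_n(\delta)/\Phi\to1$ whenever $\delta\to0$ and $n\Phi\to\infty$, however the family changes with $n$.

The term $1/n$ in (c) cannot be dropped. Take two sources with $0<\int\min\{p,q\}\le\delta/n$. Classifying each document separately gives $R_n(\delta)=0$, while the overlap makes $\Phi>0$.

## 5. Discussion

With two known sources, the estimator of Liang et al. needs no correction for clustered or adversarially chosen authorship. It is also optimal for a target that can be estimated much more accurately than the mixing weight. With many sources, a suitable average of document scores is minimax.

**Limitations.** We assume that documents are independent given their sources. We also take the family of sources as known, and do not determine the cost of learning it from reference texts. Theorem 4.5 is a worst-case statement over authorship sequences. Its score $g$ depends on $n$ and $\delta$ and comes from a separation argument, with no claim of efficient computation for large vocabularies. Part (b) of that theorem is numerically informative only for extremely small $\delta$, and we have not optimized its constants. We report no experiments.

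## Impact Statement

These results concern aggregate shares. They provide no basis for attributing an individual document to an LLM.

## Appendix A. Theoretical Analysis of the MLE

**Proof of Theorem 4.1.** For (a), it suffices to show that $A_j\le A_{j+1}$ whenever $j+1\le m:=n\hat\alpha$. The second chain follows by exchanging $P$ and $Q$. There is nothing to prove if $\hat\alpha=0$.

*Case $0<\hat\alpha<1$.* Put

$$
\pi_i=\frac{\hat\alpha q(x_i)}{(1-\hat\alpha)p(x_i)+\hat\alpha q(x_i)}.
$$

The equation $\mathcal L'(\hat\alpha)=0$ says that $\sum_i\pi_i=m$. Let $\phi_j(\pi)$ be the probability that independent Bernoulli$(\pi_i)$ variables sum to $j$. Then

$$
\phi_j(\pi)=\binom nj\hat\alpha^j(1-\hat\alpha)^{n-j}e^{-\mathcal L(\hat\alpha)}A_j .
$$

Hence $A_{j+1}-A_j$ has the sign of

$$
G(\pi)=(j+1)(n-m)\phi_{j+1}(\pi)-(n-j)m\,\phi_j(\pi).
$$

We show that $G\ge0$ on the whole compact set $\{\pi\in[0,1]^n:\sum_i\pi_i=m\}$.

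Following Hoeffding (1956), take a minimizer with the fewest coordinates in $(0,1)$. Suppose two such coordinates, say $\pi_1$ and $\pi_2$, differ. The function $G$ is symmetric and affine in each coordinate. With $\pi_1+\pi_2$ and the other coordinates fixed, it therefore equals $c_0+c_1\pi_1\pi_2$. The product can be both increased and decreased, so $c_1=0$. We can then move one of the two coordinates to the boundary without changing $G$, a contradiction.

The minimizer thus has $u$ ones, $w$ zeros, and all other coordinates equal. If $j<u$, then $\phi_j=0$ and $G\ge0$. Otherwise $u\le j<j+1\le m$. There is then at least one interior coordinate, so $m<n-w$. The Bernoulli sum is $u$ plus a binomial variable, and

$$
\frac{\phi_{j+1}}{\phi_j}
=\frac{n-w-j}{n-w-m}\cdot\frac{m-u}{j+1-u}
\ge\frac{n-j}{n-m}\cdot\frac m{j+1}.
$$

The inequality holds factor by factor, since both fractions on the right are at least one. This gives $G\ge0$.

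*Case $\hat\alpha=1$.* Every $q(x_i)$ is positive. Put $y_i=p(x_i)/q(x_i)$ and $M_j=A_{n-j}/A_n$, the average product of $j$ of the $y_i$ with distinct indices. The condition $\mathcal L'(1)\ge0$ gives $M_1\le1=M_0$. Let $(Y_i)$ be a uniformly random ordering of $(y_i)$. For $1\le j<n$,

$$
M_1M_j=\frac jn\,\mathbb E\Big[\frac{Y_1^2+Y_{j+1}^2}2\,Y_2\cdots Y_j\Big]+\frac{n-j}nM_{j+1}\ge M_{j+1}.
$$

So $M_{j+1}\le M_j$, which proves (a).

For (b), part (a) gives $A_k=\min\{A_k,A_l\}$ on $\{n\hat\alpha\ge l\}$ and $A_l=\min\{A_k,A_l\}$ on $\{n\hat\alpha\le k\}$. Integrate over these two disjoint events. ∎

## Appendix B. Theoretical Analysis of the Testing Exponent

**Lemma B.1.** *For any $P\ne Q$ and $s,t>0$, let*

$$
\pi=\frac{sq}{sq+tp},\qquad v=\int\frac{st\,pq}{sq+tp},\qquad d=Q\pi-P\pi .
$$

*Then $d=1-v/s-v/t>0$ and $s\operatorname{Var}_Q\pi+t\operatorname{Var}_P\pi=vd$. The infimum (3) equals $v/d$ and is attained by $\pi/d$. Moreover,*

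$$
\int\sqrt{pq}\ \ge\ \Big(1+\frac1{2\mathcal V(1,1)}\Big)^{-1}. \tag{4}
$$

*Proof.* We have $tP\pi=v=sQ(1-\pi)$, which gives the formula for $d$. Also $d=\int(q-p)\big(\pi-\frac s{s+t}\big)>0$, because the two factors have the same sign.

For bounded $f$, we have $sQ(f\pi)+tP(f\pi)=sQf$. Therefore

$$
s\operatorname{Cov}_Q(f,\pi)+t\operatorname{Cov}_P(f,\pi)=v\,(Qf-Pf).
$$

Taking $f=\pi$ gives the variance identity. If $Qf-Pf=1$, Cauchy–Schwarz gives $v^2\le vd\,(s\operatorname{Var}_Qf+t\operatorname{Var}_Pf)$. So the infimum is $v/d$, attained by $\pi/d$; this also holds when $v=0$.

For $s=t=1$, the right side of (4) equals $2v=\int 2pq/(p+q)$, which is at most $\int\sqrt{pq}$. ∎

**Lemma B.2.** *For $0\le k<n$,*

$$
\rho(k,k+1)\ge\Big(1+\frac1{2\mathcal V(k+1,n-k)}\Big)^{-1}.
$$

*Proof.* The laws $\mathbb P_k$ and $\mathbb P_{k+1}$ differ, since their one-document marginals do. Apply Lemma B.1 to this pair with $s=t=1$. The optimal function $F$ is a multiple of $A_{k+1}/(A_k+A_{k+1})$, with $0/0=0$. It is bounded and symmetric, and $\mathbb E_{k+1}F-\mathbb E_kF=1$.

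Let $g(x)=\mathbb E\,F(x,Y_1,\dots,Y_{n-1})$, where the $Y_i$ are independent, $k$ of them from $Q$ and the rest from $P$. Then $Qg-Pg=1$.

For independent inputs, the projection inequality (Hájek, 1968) states that $\operatorname{Var}F\ge\sum_i\operatorname{Var}\mathbb E[F\mid x_i]$. Under a sequence with count $k+1$, we have $\mathbb E[F\mid x_i]=g(x_i)$ for each of the $k+1$ AI documents. Under a sequence with count $k$, the same holds for each of the $n-k$ human documents. Hence

$$
\operatorname{Var}_{k+1}F+\operatorname{Var}_kF
\ge(k+1)\operatorname{Var}_Qg+(n-k)\operatorname{Var}_Pg
\ge\mathcal V(k+1,n-k).
$$

The left side is the value of (3) at $(1,1)$ for the pair $\mathbb P_k,\mathbb P_{k+1}$. Apply (4) to that pair. ∎

**Proof of Theorem 4.2.** Write $r=l-k$ and $W=\mathcal V(l,n-k)$.

*Lower bound.* Let $i=\lfloor k/r\rfloor$ and $j=\lfloor(n-l)/r\rfloor$. Take $r$ independent shuffled blocks of $i+j+1$ documents. Under the first hypothesis every block has count $i$, and under the second every block has count $i+1$.

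Append $k-ri$ documents from $Q$ and $n-l-rj$ from $P$, and shuffle everything. This Markov kernel maps the two hypotheses to $\mathbb P_k$ and $\mathbb P_l$. Hellinger affinity is multiplicative over products and cannot decrease under a kernel. Lemma B.2, applied to each block, gives

$$
\rho(k,l)\ge\Big(1+\frac1{2\mathcal V(i+1,j+1)}\Big)^{-r}.
$$

Now $i+1\ge\max\{1,k/r\}\ge l/(2r)$, and likewise $j+1\ge(n-k)/(2r)$. Monotonicity and homogeneity give $2\mathcal V(i+1,j+1)\ge W/r$. Thus $\rho(k,l)\ge e^{-\Gamma(k,l)}$.

*Upper bound.* For any bounded statistic $S$ and $\lambda\ge0$, Cauchy–Schwarz gives

$$
\rho(k,l)^2\le\mathbb E_ke^{\lambda S}\ \mathbb E_le^{-\lambda S}. \tag{5}
$$

Take $\pi,v,d$ from Lemma B.1 with $(s,t)=(l,n-k)$, and let $S=\sum_i\pi(x_i)$. Then $\mathbb E_lS-\mathbb E_kS=rd$. Under either count there are at most $l$ AI documents and at most $n-k$ human ones. So $S$ is distributed as a sum of independent $[0,1]$-valued variables with total variance at most $vd$.

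A centered variable with $|Y|\le1$ satisfies Bennett's bound $\log\mathbb Ee^{\pm\lambda Y}\le(e^\lambda-1-\lambda)\operatorname{Var}Y$. Hence

$$
2\log\rho\le-\lambda rd+2vd\,(e^\lambda-1-\lambda).
$$

If $v=0$, let $\lambda\to\infty$ to get $\rho=0$. Otherwise put $u=r/(2v)$ and $\lambda=\log(1+u)$. Using $\log(1+u)\ge2u/(2+u)$, we obtain

$$
-\log\rho\ge vd\big[(1+u)\log(1+u)-u\big]\ge\frac{rd}4\log(1+u).
$$

Since $r/W=2du$, it remains to check that $d\log(1+u)\ge\frac14\log(1+2du)$.

If $d\ge1/2$, this follows from $(1+u)^{2d}\ge1+2du$. If $d<1/2$, then $s,t\ge r$ gives $\frac12<1-d\le2v/r=1/u$. So $u<2$, and

$$
d\log(1+u)\ge du/2\ge\tfrac14\log(1+2du).
$$

The bounds on $\beta$ follow from $\rho^2/2\le\beta\le\rho$. ∎

## Appendix C. Consequences for the Sample Size

**Proof of Corollary 4.3.** (a) Let $r=r_k(\delta)+1$. If $k+r\le n$, Theorem 4.1(b) gives $\mathbb P_k(n\hat\alpha\ge k+r)\le\delta$. Otherwise this event is empty. The lower tail is handled in the same way.

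(b) Choose $l$ with $|l-k|=r_k(\delta)$ and $\beta(k,l)>\delta$. The events $|n\tilde\alpha-k|<r_k(\delta)/2$ and $|n\tilde\alpha-l|<r_k(\delta)/2$ are disjoint. The probabilities of their complements, under $\mathbb P_k$ and $\mathbb P_l$ respectively, thus sum to more than $\delta$. Each of these laws is an average over authorship sequences, so some sequence has the stated property.

(c) If $\Gamma(k,l)\le\frac14\log(1/\delta)$, then $\beta(k,l)\ge\frac12\sqrt\delta>\delta$. This gives $s_k\le r_k(\delta)$.

By homogeneity, $r/\mathcal V(k+r,n-k)=1/\mathcal V(k/r+1,(n-k)/r)$, which is nondecreasing in $r$. So $\Gamma(k,k+r)/r$ is nondecreasing, and the same holds for $\Gamma(k,k-r)/r$. Therefore $|l-k|\ge64(s_k+1)$ implies $\Gamma(k,l)>16\log(1/\delta)$, and then $\beta(k,l)<\delta$. ∎

**Proof of Corollary 4.4.** Let $B=\{q>p\}$, so that $Q(B)-P(B)=\tau$. For $k<l$, write $r=l-k$.

(a) Use (5) with $S=\sum_i\mathbf 1_B(x_i)$. Hoeffding's lemma gives $\rho^2\le\exp(-\lambda r\tau+n\lambda^2/4)$. Choosing $\lambda=2r\tau/n$ gives $\beta\le\exp(-\tau^2r^2/(2n))$. Every resolution at level $\delta/2$ is therefore at most $\sqrt{2nL}/\tau$. Apply Corollary 4.3(a).

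(b) Integrating $|p-q|\ge\sqrt\kappa\max\{p,q\}$ over $B$ and over $B^c$ shows that $Q(B)$ and $P(B^c)$ are at most $\tau/\sqrt\kappa$. Subtracting $\tau$ shows that $P(B)$ and $Q(B^c)$ are at most $\tau(1-\sqrt\kappa)/\sqrt\kappa$. So $\mathbf 1_B/\tau$ has variance at most $\sigma^2=(1-\sqrt\kappa)/\kappa$ under both laws, and $\mathcal V(l,n-k)\le2n\sigma^2$.

Since $\log(1+y)\ge y/(1+y)$, we get $\Gamma\ge r^2/(2n\sigma^2+r)$. If $\beta>\delta/2$, then $\Gamma<16L$, and so $r\le\sqrt{32n\sigma^2L}+16L$. Apply Corollary 4.3(a) at level $\delta/2$.

(c) Generate the mixture using i.i.d. Bernoulli$(\alpha^*)$ sources. Apply (a) conditionally on them, and Hoeffding's inequality to $\bar\alpha-\alpha^*$, each at level $\delta/2$. This gives

$$
|\hat\alpha-\alpha^*|\le\Big(\frac1\tau+\frac12\Big)\sqrt{\frac{2\log(4/\delta)}n}+\frac1n .
$$

Integrating $|p-q|\ge\sqrt\kappa\max\{p,q\}$ over $\mathcal X$ gives $2\tau\ge\sqrt\kappa(1+\tau)$, that is, $1/\tau\le2/\sqrt\kappa-1$. Also $\log(4/\delta)\le2L$ and $1/n\le\sqrt{2L/n}$. The right side is thus at most

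$$
\Big(\frac{2\sqrt2}{\sqrt\kappa}+1-\frac1{\sqrt2}\Big)\sqrt{\frac{2L}n}\le\frac4{\sqrt\kappa}\sqrt{\frac{2L}n}.\qquad∎
$$

## Appendix D. Theoretical Analysis for General Sources

The cost $D$ is convex, because KL is jointly convex and $T\mapsto T^\circ$ is linear. It follows that $\omega$ is nonnegative, nondecreasing and concave. In particular,

$$
\omega(cb)\ge c\,\omega(b)\qquad(0\le c\le1), \tag{6}
$$

and $\omega$ is continuous on $(0,\infty)$.

The upper bound combines the separation argument of optimal recovery (Sukharev, 1986) with the conditioning argument of Csiszár (1984).

**Proof of Theorem 4.5(a).** Let $b=L/n$ and $r>\Phi$. Consider the convex set

$$
K=\{(T_{\mathcal X},Th):D(T)\le b\}\subset L^1(\nu)\times\mathbb R .
$$

*Step 1: $(0,2r)$ is not in the closure of $K-K$.* Let $D(T),D(T')\le b$. Let $f,f'$ be the densities of their $\mathcal X$-marginals, at total variation distance $\eta<1$. Accept a draw from $T$ with probability $\min\{f,f'\}(x)/f(x)$. Let $a$ indicate acceptance, and let $T_1$ be the law of the draw given $a=1$. Define $T_1'$ from $T'$ in the same way.

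The laws $T_1$ and $T_1'$ have the same $\mathcal X$-marginal, and $|T_1h-Th|\le\eta$. With $H$ the binary entropy, the chain rule gives

$$
(1-\eta)D(T_1)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid\theta,a)\,\|\,P_\theta\big)=D(T)+I(a;x\mid\theta)\le b+H(\eta).
$$

The same bounds hold for $T_1'$. Hence

$$
T'h-Th\le2\eta+\omega\Big(\frac{b+H(\eta)}{1-\eta}\Big).
$$

As $\eta\to0$, the right side tends to $\omega(b)<2r$.

*Step 2: the score.* By Hahn–Banach, there are a bounded $g_0$ and a real $c$ with

$$
\sup_{(f,y)\in K-K}\Big(\int g_0f\,d\nu+cy\Big)<2rc .
$$

Since $0\in K-K$, we have $c>0$. For $g=-g_0/c$, the values $T(g-h)$ over $D(T)\le b$ lie in an interval of length $2r$. After adding a constant to $g$,

$$
|T(g-h)|\le r\quad\text{whenever }D(T)\le b. \tag{7}
$$

*Step 3: the tails.* Fix the sources. Suppose the event $\mathcal E=\{\frac1n\sum_ig(x_i)-\bar\alpha>r\}$ has probability at least $e^{-L}$. Let $N_i$ be the law of $x_i$ given $\mathcal E$. Superadditivity of KL relative to a product measure gives

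$$
\sum_i\mathrm{KL}(N_i\,\|\,P_{\theta_i})\le-\log\Pr(\mathcal E)\le L.
$$

Let $T$ be the law obtained by choosing $i$ uniformly and returning $\theta_i$ together with a draw from $N_i$. By convexity $D(T)\le b$, yet $T(g-h)>r$. This contradicts (7). So $\Pr(\mathcal E)<e^{-L}=\delta/2$, and the same argument bounds the lower tail. ∎

For the lower bound, we couple two authorship sequences that share the same documents. Their difference is controlled by the following fact, whose loss does not grow with $n$.

**Lemma D.1.** *If $Y$ is a sum of i.i.d. variables in $[-1,1]$, then $\Pr(Y\ge\mathbb EY-4)\ge1/4$.*

*Proof.* Let $\sigma^2=\operatorname{Var}Y$. If $\sigma\le4$, Cantelli's inequality gives probability at least $1/2$.

Suppose $\sigma>4$. The i.i.d. Berry–Esseen inequality bounds the Kolmogorov distance from $(Y-\mathbb EY)/\sigma$ to the standard normal law by $\frac12\sigma^{-3}\sum_i\mathbb E|Y_i-\mathbb EY_i|^3$ (Korolev & Shevtsova, 2012). Since $|Y_i-\mathbb EY_i|\le2$, this is at most $1/\sigma<1/4$. So $\Pr(Y\ge\mathbb EY)\ge1/4$. ∎

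**Proof of Theorem 4.5(b).** We show that, whenever $L^{-1/4}\le\epsilon<1/18$,

$$
R_n(\delta)\ge(1-15\epsilon)\Phi-\frac{\epsilon^{-2}+2}n. \tag{8}
$$

This suffices. Take $\epsilon=\max\{L^{-1/4},(n\Phi)^{-1/3}\}$. If $\epsilon\ge1/18$, then (b) is trivial. Otherwise the last term of (8) is at most $3\epsilon^{-2}/n\le3\epsilon\Phi$.

Let $\tilde\alpha$ attain radius $r$ at level $\delta$. Say that it *fails* for a source sequence if its distance from that sequence's share exceeds $r$.

Put $\Lambda=(1-15\epsilon)L$ and $b=\Lambda/n$. Take $T,T'$ feasible for $\omega(b)$, and let $\Delta=T'h-Th$. Since their $\mathcal X$-marginals agree, there is a triple $(\theta,\theta',x)$ with $(\theta,x)\sim T$ and $(\theta',x)\sim T'$.

*Step 1: truncation.* Let

$$
U=\log\frac{dT}{dT^\circ}(\theta,x),\qquad U'=\log\frac{dT'}{d(T')^\circ}(\theta',x).
$$

The function $\psi(u)=u-1+e^{-u}$ satisfies $\psi(u)\ge u-1$ and $\psi(u)\ge u^2/(2+u_+)$. Since $\mathbb EU\le b$ and $\mathbb Ee^{-U}\le1$, we have $\mathbb E\psi(U)\le b$, and likewise for $U'$.

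Let $a$ indicate the event $\max\{U,U'\}\le1+\epsilon^2L$, and let $\eta=\Pr(a=0)$. Markov's inequality gives

$$
n\eta\le\frac{2nb}{\epsilon^2L}\le2\epsilon^{-2}\le2\epsilon L .
$$

Since $\mathbb EU_-^2\le2b$, Cauchy–Schwarz gives

$$
n\,\mathbb E[aU]\le\Lambda+n\,\mathbb E[(1-a)U_-]\le\Lambda+n\sqrt{2\eta b}\le\Lambda+\frac{2\sqrt L}\epsilon\le\Lambda+2\epsilon L .
$$

Also $n\,\mathbb E[aU^2]\le(3+\epsilon^2L)L\le4\epsilon^2L^2$. For $n$ independent triples, Chebyshev's inequality now gives

$$
\Pr\Big(\sum_ia_iU_i>\Lambda+12\epsilon L\Big)\le\frac1{25}. \tag{9}
$$

The same bound holds for $U'$.

*Step 2: replacing the discarded documents.* Fix $\theta_0\in\Theta$. Whenever $a=0$, replace the triple by $(\theta_0,\theta_0,x_0)$ with a fresh $x_0\sim P_{\theta_0}$. Call the result $(\tilde\theta,\tilde\theta',\tilde x)$. Then $\mathbb E[h(\tilde\theta')-h(\tilde\theta)]\ge\Delta-\eta$. By Lemma D.1, with probability at least $1/4$,

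$$
\sum_i\big(h(\tilde\theta_i')-h(\tilde\theta_i)\big)\ge n\Delta-2\epsilon^{-2}-4. \tag{10}
$$

*Step 3: change of measure.* Define a reference law for $(a,\tilde\theta,\tilde x)$ as follows. With probability $1/(1+\eta)$, set $a=1$ and draw $\tilde\theta\sim T_\Theta$. Otherwise set $a=0$ and $\tilde\theta=\theta_0$. In both cases draw $\tilde x\sim P_{\tilde\theta}$. For $n$ independent draws from this law, $\tilde\alpha$ fails with probability at most $\delta$.

The law constructed in Step 2 has density at most $(1+\eta)e^{aU}$ relative to the reference law. Indeed, on $\{a=1\}$ it is bounded by $T=e^UT^\circ$, and on $\{a=0\}$ it is $1+\eta$ times the reference law. Running $\tilde\alpha$ on $(\tilde x_i)$, we obtain

$$
\Pr\Big(\tilde\alpha\text{ fails for }(\tilde\theta_i),\ \sum_ia_iU_i\le\Lambda+12\epsilon L\Big)
\le\delta\,e^{n\eta+\Lambda+12\epsilon L}\le2e^{-\epsilon L}\le\frac1{25}.
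$$

The last step uses $\epsilon L\ge\epsilon^{-3}>18^3$.

With (9), this shows that $\tilde\alpha$ fails for $(\tilde\theta_i)$ with probability at most $2/25$. The same is true for $(\tilde\theta_i')$. Since $4/25<1/4$, there is an outcome where (10) holds and neither failure occurs. Both shares are then within $r$ of the same estimate, so

$$
2r\ge\Delta-\frac{2\epsilon^{-2}+4}n .
$$

Take the supremum over $T,T'$ and use (6) to obtain (8). ∎

**Proof of Theorem 4.5(c).** If $L\ge30^4$, then (8) with $\epsilon=1/30$ gives $R_n(\delta)\ge\Phi/2-902/n$.

Suppose $L<30^4$, and let $\tilde\alpha$ attain radius $r$ at level $\delta\le1/10$. Take $T,T'$ feasible for $\omega(10^{-3}/n)$, and draw $n$ independent triples as above, without truncation. We have $\mathrm{KL}(T^{\otimes n}\,\|\,(T^\circ)^{\otimes n})\le10^{-3}$, and likewise for $T'$. By Pinsker's inequality, each of the two failures has probability at most $1/10+\sqrt{10^{-3}/2}<1/8$.

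Lemma D.1 then gives an outcome with neither failure on which the two shares differ by at least $T'h-Th-4/n$. So $2r\ge T'h-Th-4/n$. Taking the supremum and using (6),

$$
R_n(\delta)\ge\frac12\,\omega\Big(\frac{10^{-3}}n\Big)-\frac2n\ge\frac{\Phi}{10^3\cdot30^4}-\frac2n .
$$

Both cases give (c). ∎
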